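# A Short Convergence Proof of Projected Gradient Descent for Constrained Decision-Dependent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated projected gradient descent (RPGD) seeks an equilibrium of an optimization problem whose objective and linear constraints involve decision-dependent distributions. Wang, Liu, Parisini, Zavlanos and Johansson proved that it converges linearly under two conditions on the sensitivity of the distributions. We give a short, self-contained proof of their theorem. The proof rests on one inequality: when a point is moved by $v$ and a closed convex set is translated by $h$, the projection moves by at most $(\|v\|^2+\|h\|^2)^{1/2}$. The intermediate projection and the cross term of earlier analyses disappear. As a result, the convergence factor improves and the second sensitivity condition is not needed for convergence. We also correct a misprint in the constants of the original statement.

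*Key words:* decision-dependent distributions; projected gradient descent; moving sets.

## 1 Introduction

A deployed decision often changes the data by which it is judged. A parking fee, for instance, affects how long drivers stay, and hence both revenue and available capacity. Performative prediction [1] and optimization with decision-dependent distributions [2] model this feedback in the objective. Wang et al. [3] allowed it to enter linear constraints as well. In [4], the same authors introduced repeated projected gradient descent (RPGD), which takes a gradient step and projects onto the feasible set induced by the current decision. Their main theorem gives linear convergence to an equilibrium at an explicit rate.

The difficulty is that both the projected point and the feasible set depend on the decision. The proof in [4] separates these effects through an intermediate projection. It bounds one by a sensitivity lemma and the other by nonexpansiveness, and then estimates the cross term between them.

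The shortest earlier route known to us comes from quasi-variational inequalities. The feasible sets of RPGD are translates of one cone, so the contraction argument of Noor and Oettli [5] applies through the moving-set lemma of Nesterov and Scrimali [6]. A recent use of that argument is [7, eqs. (17)–(20)]. It needs the same intermediate projection and the same two estimates, which it joins by the triangle inequality.

In this paper, we do not separate the two effects. We compare the two projections directly and complete a square. This takes no more work than proving nonexpansiveness alone, and it replaces both estimates and the step that joins them. The theorem of [4] follows with all its step sizes and its rate. The same computation gives existence and uniqueness of the equilibrium, for which [4] relies on [3].

Section 2 fixes the problem and the assumptions. Section 3 contains the algorithm, the projection inequality and the convergence theorem. Section 4 works out two examples, and Section 5 concludes. The theorem is proved in the Appendix.

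## 2 Problem Setup

We work in the setting of [4]. The space $\mathbb{R}^n$ carries the Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Vector inequalities are componentwise, and $x^{(i)}$ is the $i$-th coordinate of $x$. The distance $W_1(Q,Q')$ between two distributions is the infimum of $\mathbb{E}\|Z-Z'\|$ over all couplings of $Z\sim Q$ and $Z'\sim Q'$.

### 2.1 Problem Definition

Let $l:\mathbb{R}^n\times\mathbb{R}^{d_z}\to\mathbb{R}$ be a twice continuously differentiable loss, and let $G\in\mathbb{R}^{d_w\times n}$. A decision $x$ induces distributions $\mathcal{D}(x)$ on $\mathcal{Z}\subseteq\mathbb{R}^{d_z}$ and $\mathcal{D}_g(x)$ on $\mathbb{R}^{d_w}$. The problem is

$$
\min_x\ \mathbb{E}_{z\sim\mathcal{D}(x)}[l(x,z)]\quad\text{s.t.}\quad Gx\le \mathbb{E}_{w\sim\mathcal{D}_g(x)}[w]. \tag{1}
$$

Freezing the distributions at $x$ gives

$$
f_x(u)=\mathbb{E}_{z\sim\mathcal{D}(x)}[l(u,z)],\qquad \xi(x)=\mathbb{E}_{w\sim\mathcal{D}_g(x)}[w],\qquad S(x)=\{u: Gu\le\xi(x)\}.
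$$

These expectations are taken to be well defined and finite.

**Definition 1** (Constrained equilibrium point). A decision $x_s$ is a constrained equilibrium point when it minimizes $f_{x_s}$ over $S(x_s)$.

### 2.2 Key Assumptions

The four hypotheses are those of [4].

**Assumption 1.** For each $z\in\mathcal{Z}$, the function $l(\cdot,z)$ is strongly convex with modulus $\gamma>0$.

**Assumption 2.** The gradient $\nabla_x l(x,z)$ has Lipschitz constant $\beta_x$ in $x$ and $\beta_z$ in $z$.

**Assumption 3.** Any $x,y\in\mathbb{R}^n$ satisfy

$$
W_1(\mathcal{D}(x),\mathcal{D}(y))\le\epsilon\|x-y\|,\qquad W_1(\mathcal{D}_g(x),\mathcal{D}_g(y))\le\epsilon_g\|x-y\|.
$$

**Assumption 4.** The rows of $G$ are linearly independent.

Assumption 2 bounds the first-order Taylor remainder of $l(\cdot,z)$ uniformly in $z$, so $\nabla f_x(u)=\mathbb{E}_{z\sim\mathcal{D}(x)}[\nabla_x l(u,z)]$. Thus each $f_x$ is $\gamma$-strongly convex with $\beta_x$-Lipschitz gradient. By Assumption 4, each closed convex set $S(x)$ is nonempty.

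## 3 Algorithm

Given $x_0\in\mathbb{R}^n$ and a step size $\eta>0$, RPGD [4] is the iteration

$$
x_{t+1}=T(x_t),\qquad T(x):=P_{S(x)}\{x-\eta\nabla f_x(x)\}. \tag{2}
$$

Here $P_C$ is the projection onto a nonempty closed convex set $C$. The only property of it that we use is the standard characterization

$$
p=P_C\{u\}\iff p\in C\ \text{ and }\ \langle u-p,\,c-p\rangle\le0\ \text{ for all }c\in C. \tag{3}
$$

The next lemma lets the point and the set move together.

**Lemma 1.** *Let $C\subseteq\mathbb{R}^n$ be nonempty, closed and convex. For all $u,v,h\in\mathbb{R}^n$,*

$$
\|P_{C+h}\{u+v\}-P_C\{u\}\|^2\le\|v\|^2+\|h\|^2. \tag{4}
$$

*Proof of Lemma 1:* Write $p=P_C\{u\}$ and $p+d=P_{C+h}\{u+v\}$. Since $p+d-h\in C$ and $p+h\in C+h$, (3) gives

$$
\langle u-p,\,d-h\rangle\le0,\qquad \langle u+v-p-d,\,h-d\rangle\le0 .
$$

Their sum is $\langle v-d,\,h-d\rangle\le0$. Hence

$$
\|v\|^2+\|h\|^2-\|d\|^2=\|v+h-d\|^2-2\langle v-d,\,h-d\rangle\ge0. \qquad\square
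$$

The two test points are those used for $v=0$ in [4, Lemma 1], and the summed inequality is the classical firm nonexpansiveness of $P_C$ [8] after a translation. What we add is to keep $v$ and $h$ together and complete the square. We are not aware of an earlier use of (4) in the analysis of iteration (2).

To state the theorem, set

$$
\mu=\gamma-\epsilon\beta_z,\qquad L=\beta_x+\epsilon\beta_z,\qquad \rho=\frac{\epsilon_g}{\sqrt{\lambda_{\min}(GG^{\mathrm T})}},\qquad \theta=1-2\eta\mu+\eta^2L^2+\rho^2 .
$$

Since $\mu+L=\gamma+\beta_x$, conditions (5) and (7) below are exactly the two conditions of [4]. Part (ii) is the main theorem of [4], and part (i) is what our argument yields directly.

**Theorem 1.** *Let Assumptions 1–4 hold, and let*

$$
\mu-\rho L>0. \tag{5}
$$

*(i) There is exactly one constrained equilibrium point $x_s$. For every $\eta>0$ and $t\ge0$,*

$$
\|x_{t+1}-x_s\|^2\le\theta\,\|x_t-x_s\|^2, \tag{6}
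$$

*and $\theta<1$ whenever $|\eta L^2-\mu|<\sqrt{\mu^2-\rho^2L^2}$.*

*(ii) Assume in addition that*

$$
\mu^2-2\rho L(\mu+L)>0, \tag{7}
$$

*and define*

$$
c_2=L^2,\qquad c_1=\mu-\rho L,\qquad c_0=\rho^2+2\rho,\qquad \Delta=4c_1^2-4c_2c_0,
$$

$$
s_1=\frac{2c_1-\sqrt\Delta}{2c_2},\qquad s_2=\frac{2c_1+\sqrt\Delta}{2c_2},\qquad \kappa=c_2\eta^2-2\eta c_1+c_0+1 .
$$

*Then $s_2>s_1\ge0$. Every $\eta\in(s_1,s_2)$ gives $\kappa<1$ and, for all $t\ge0$,*

$$
\|x_{t+1}-x_s\|^2\le\kappa^t\|x_1-x_s\|^2. \tag{8}
$$

The statement printed in [4] has $\|G\|$ in place of $\sqrt{\lambda_{\min}(GG^{\mathrm T})}$ in $c_0$ and $c_1$. The proof and the corollary in [4] use $\sqrt{\lambda_{\min}(GG^{\mathrm T})}$, as we do. The correction is necessary: Section 4.1 shows that (8) is false with the spectral norm $\|G\|$.

**Remark 1.** Put $q=(1-2\eta\mu+\eta^2L^2)^{1/2}$. The earlier arguments pass from $T(x)$ to $T(y)$ through the point $P_{S(y)}\{x-\eta\nabla f_x(x)\}$, which creates a cross term. For $\mu>0$, the outcomes compare as follows.

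| Argument | Factor for the squared distance | Factor is below $1$ for some $\eta$ when |
|---|---|---|
| Two estimates, expanded square [4] | $\kappa=q^2+\rho^2+2\rho(1+\eta L)$ | $\rho<\mu^2/(2L(\mu+L))$ |
| Two estimates, triangle inequality [5, 6] | $q^2+\rho^2+2\rho q$ | $\rho<1-\sqrt{1-\mu^2/L^2}$ |
| Lemma 1 | $\theta=q^2+\rho^2$ | $\rho<\mu/L$ |

For $L/\mu=10$, the three thresholds are about $0.0045$, $0.0050$ and $0.1$. Nesterov and Scrimali [6] proved unique solvability of moving-set problems under $\rho<\mu/L$, and reached this range with a scheme that approximately solves a variational inequality at each step. Theorem 1 shows that one projected gradient step per iteration suffices.

Lemma 1 can also be combined with the Hessian bound for a gradient step. This gives the following by-product, which is not needed for Theorem 1.

**Corollary 1.** *Let Assumptions 1–4 hold, with $\mu>0$ and*

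$$
\rho<\frac{2\sqrt{\mu L}}{\mu+L}. \tag{9}
$$

*Then there is exactly one constrained equilibrium point. For $\eta=2/(\mu+L)$, inequality (6) holds with $\theta$ replaced by $\bar\theta=\big(\frac{L-\mu}{L+\mu}\big)^2+\rho^2<1$.*

*Proof of Corollary 1:* The eigenvalues of $\nabla_x^2 l$ lie in $[\gamma,\beta_x]$, and $\eta=2/(\gamma+\beta_x)$. Hence $u\mapsto u-\eta\nabla_x l(u,z)$ has Lipschitz constant $(\beta_x-\gamma)/(\beta_x+\gamma)$, and so does its average $u\mapsto u-\eta\nabla f_x(u)$. In the notation of the Appendix, (10) then gives

$$
\|x-y-\eta g\|\le\Big(\frac{\beta_x-\gamma}{\beta_x+\gamma}+\eta\epsilon\beta_z\Big)\|x-y\|=\frac{L-\mu}{L+\mu}\|x-y\| .
$$

Using this in (11) replaces $\theta$ by $\bar\theta$, and (9) says that $\bar\theta<1$. So $T$ is a contraction, and its fixed points are the equilibrium points, as shown in the Appendix. $\square$

**Remark 2.** For $\epsilon=0$, (9) is the sharp uniqueness threshold that Wachsmuth [9] obtained for moving-set problems by a change of variables. Corollary 1 shows that RPGD converges throughout this range. Section 4.2 adapts his example to show that (9) cannot be relaxed.

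## 4 Numerical Examples

Both examples lie in $\mathbb{R}^2$ and are solved in closed form.

### 4.1 The Constants in the Rate

Take $l(x,z)=\frac12\|x\|^2$, a constant map $\mathcal{D}$, and $G=\operatorname{diag}(1,100)$. Let $\mathcal{D}_g(x)$ be the point mass at $(x^{(1)}/5,\,0)$. Then $\mu=L=1$ and $\rho=\epsilon_g=1/5$, so (5) and (7) hold. For $\eta=1$,

$$
T(x)=\big(\min\{0,x^{(1)}/5\},\,0\big),\qquad x_s=0 .
$$

Starting from $x_0=(-1,0)$, each step multiplies $\|x_t-x_s\|^2$ by exactly $0.04$.

Now replace $\rho$ by $\epsilon_g/\|G\|=0.002$ in $c_0$ and $c_1$. This gives $\kappa=0.008004$ at $\eta=1$. Since $\kappa<1$, this step size lies in the resulting interval $(s_1,s_2)$. Since $\kappa<0.04$, inequality (8) fails.

### 4.2 The Sensitivity Threshold

This example follows [9, Theorem 3.7], with a half-plane in place of a line. Fix $\gamma\le\beta_x$, $\beta_z$ and $\epsilon$ with $\mu>0$. Take

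$$
l(x,z)=\tfrac{\gamma}{2}(x^{(1)})^2+\tfrac{\beta_x}{2}(x^{(2)})^2+\beta_z\langle z,x\rangle,
$$

and let $\mathcal{D}(x)$ be the point mass at $\epsilon(-x^{(1)},x^{(2)})$. Then $\nabla f_x(x)=Ax$ with $A=\operatorname{diag}(\mu,L)$.

Put $a=(\sqrt L,\sqrt\mu)^{\mathrm T}$ and $G=-(Aa)^{\mathrm T}$, and let $\mathcal{D}_g(x)$ be the point mass at $\langle a,x\rangle\,Ga/\|a\|^2$. Assumptions 1–4 hold with

$$
\rho=\frac{\langle a,Aa\rangle}{\|a\|\,\|Aa\|}=\frac{2\sqrt{\mu L}}{\mu+L}.
$$

For every $s\ge0$ we have $S(sa)=\{u:\langle Aa,\,u-sa\rangle\ge0\}$ and $\nabla f_{sa}(sa)=sAa$. So every such point $sa$ is a constrained equilibrium point, and $T$ is not a contraction for any step size.

## 5 Conclusion

The linear convergence of RPGD follows from one inequality for projections onto translated convex sets. Treating the motion of the point and of the set together shortens the proof in [4], improves its rate and removes one of its two conditions. The argument relies on the feasible sets being translates of one another, and it does not cover constraints that change shape with the decision.

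## Appendix. Proof of Theorem 1

Fix $\eta>0$ and $x,y\in\mathbb{R}^n$. A $K$-Lipschitz map $\varphi$ satisfies $\|\mathbb{E}\varphi(Z)-\mathbb{E}\varphi(Z')\|\le K\,\mathbb{E}\|Z-Z'\|$ under every coupling. Assumptions 2 and 3 therefore give

$$
\|\xi(x)-\xi(y)\|\le\epsilon_g\|x-y\|,\qquad \|\nabla f_x(y)-\nabla f_y(y)\|\le\epsilon\beta_z\|x-y\|. \tag{10}
$$

Let $b=\xi(x)-\xi(y)$ and $h=G^{\mathrm T}(GG^{\mathrm T})^{-1}b$. Then $Gh=b$, so $S(x)=S(y)+h$. By (10),

$$
\|h\|^2=b^{\mathrm T}(GG^{\mathrm T})^{-1}b\le\rho^2\|x-y\|^2 .
$$

Let $g=\nabla f_x(x)-\nabla f_y(y)$. By (10), $g$ lies within $\epsilon\beta_z\|x-y\|$ of $\nabla f_x(x)-\nabla f_x(y)$. Strong convexity and smoothness of $f_x$ thus give the usual bounds (cf. [1, 2, 4])

$$
\langle g,\,x-y\rangle\ge\mu\|x-y\|^2,\qquad \|g\|\le L\|x-y\|.
$$

Lemma 1, with $C=S(y)$, $u=y-\eta\nabla f_y(y)$ and $v=x-y-\eta g$, now yields

$$
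\|T(x)-T(y)\|^2\le\|x-y-\eta g\|^2+\|h\|^2\le(1-2\eta\mu+\eta^2L^2+\rho^2)\|x-y\|^2=\theta\|x-y\|^2. \tag{11}
$$

*Part (i).* By (3), $T(x)=x$ means that $x\in S(x)$ and $\langle\nabla f_x(x),\,c-x\rangle\ge0$ for all $c\in S(x)$. This is the optimality condition for minimizing the convex function $f_x$ over $S(x)$. So for every $\eta>0$, the fixed points of $T$ are exactly the constrained equilibrium points.

The identity $L^2(\theta-1)=(\eta L^2-\mu)^2-(\mu^2-\rho^2L^2)$ shows that $\theta<1$ on the stated range, which contains $\eta=\mu/L^2>0$ by (5). At this step size, (11) and Banach's fixed point theorem give a unique equilibrium point $x_s$. For any $\eta>0$, taking $x=x_t$ and $y=x_s$ in (11) gives (6).

*Part (ii).* Expanding gives $\Delta/4=\mu^2-2\rho L(\mu+L)$, which is positive by (7). So $s_1<s_2$ are the roots of $\kappa-1$ as a polynomial in $\eta$, and they are nonnegative because $c_1>0$ and $c_0\ge0$. For $\eta\in(s_1,s_2)$,

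$$
0\le\theta\le\theta+2\rho(1+\eta L)=\kappa<1 ,
$$

and iterating (6) gives (8). $\square$
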